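# Understanding Trained Sparse Filtering: Optimal Sparsity and the Cosine Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what training does to the geometry of sparse filtering. The main theorem of Zennaro and Chen bounds the distance between the representations of two cosine neighbors, but the bound depends on the weights and does not use the training objective. We prove that, for elliptical data in dimension $d\ge2$ and any number $L\ge d$ of features, weights minimize the sparsity objective *if and only if* the representation has the optimal Lipschitz constant, one, for the whitened cosine distance. Inputs at cosine distance $\delta$ are then mapped within Euclidean distance $\sqrt{2\delta}$. The proof rests on a dimension-free equivalence between the excess loss and the frame potential. When the effective rank of the data exceeds an absolute constant, gradient flow from a random start reaches such weights with high probability. With whitened data and nearly linearly many features, the trained map also satisfies an almost optimal converse bound on all pairs. We give a finite-sample guarantee that is independent of $L$, and show that some assumption on the data is necessary.

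## 1 Introduction

An unsupervised algorithm chooses a representation without seeing labels. Its objective may reward a property such as sparsity without referring to the relations among the inputs. Those relations matter to any later classifier, so one would like to know which of them survive optimization.

### 1.1 Sparse Filtering and Related Work

Ngiam et al. (2011) introduced sparse filtering and related it to independent component analysis. Lederer and Guadarrama (2014) studied its normalizations and its stopping time. Zennaro and Chen (2018) argued that it works by preserving cosine neighborhoods. Their Theorem 4 states that inputs within cosine distance $\delta$ have representations within Euclidean distance
$$
L\left(\frac{k+\sqrt{2\delta-\delta^2}}{\ell_2(\tilde{\mathbf F}^{(2)})}-\frac1{\ell_2(\tilde{\mathbf F}^{(1)})}\right),\tag{1}
$$
where $k$ is a stretching factor between the inputs and the $\tilde{\mathbf F}^{(i)}$ are intermediate representations.

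Sharper results are known in phase retrieval for the unnormalized map $x\mapsto|Ax|$. Bandeira et al. (2014) and Balan and Wang (2015) characterized its Lipschitz constants for a given matrix. Xia, Xu and Xu (2024) proved that their ratio is at least $\sqrt{\pi/(\pi-2)}$, and that tall Gaussian matrices approach this value. These results concern prescribed or random matrices rather than learned ones.

Benedetto and Fickus (2003) proved that the local minimizers of the frame potential are tight frames, and Mixon et al. (2021) studied its gradient flow. Kwok, Lau and Ramachandran (2019) analyzed a related flow for frame scaling. We use ideas from these works after connecting the sparse filtering loss to the frame potential.

### 1.2 Problem Statement

For arbitrary weights and data, no bound depending only on $\delta$ can tend to zero with $\delta$ (Section 4.1). We therefore ask: *does minimizing the sparsity objective control the distortion of cosine neighborhoods? Does training find such a minimizer? Can it also keep distant inputs apart?*

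### 1.3 Contributions

- For elliptical data we identify all global minimizers, and replace (1) at these weights by the optimal bound $\sqrt{2\delta}$ (Theorem 1).
- We prove that gradient flow reaches a global minimizer (Theorem 2), and give conditions under which its limit obeys an almost optimal two-sided bound (Theorem 3).
- We extend the upper bound to approximate minimizers on a finite sample (Theorem 4).

To our knowledge, these are the first structure-preservation guarantees derived from the sparse filtering objective.

### 1.4 Organization

Section 2 gives definitions and Section 3 the results. Section 4 works out two examples, and Sections 5 and 6 discuss the consequences. Auxiliary proofs are in the Appendix. Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
| $N,\ d,\ L$ | Numbers of samples, input dimensions and features |
| $\operatorname{avg}_l$ | The average $L^{-1}\sum_{l=1}^L$ |
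| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | Euclidean or operator norm, and Frobenius norm |
| $\kappa(M)$ | Ratio of the extreme singular values of $M$ |
| $g$ | Standard Gaussian vector in $\mathbb R^d$ |
| $c,\ C$ | Positive absolute constants, which may change from line to line |

*Table 1: Notation.*

## 2 Foundations

### 2.1 Sparse Filtering

Let $W\in\mathbb R^{L\times d}$ have rows $w_l$, and let $X^{(1)},\dots,X^{(N)}$ be the training set. Sparse filtering applies $W$, takes absolute values, normalizes each feature and then normalizes each sample. Define
$$
z_M(x)=\frac{|Mx|}{\|Mx\|},\qquad B=\operatorname{diag}(c_l^{-1})W,\qquad c_l^2=\sum_i\langle w_l,X^{(i)}\rangle^2 .
$$
The representation is $z_B$, and the objective, scaled to lie in $[0,1]$, is
$$
\mathcal L_N(W)=\frac1{N\sqrt L}\sum_i\|z_B(X^{(i)})\|_1 .
$$
We call $W$ *admissible* if these expressions are defined. As in the proofs of Zennaro and Chen, the absolute value is exact.

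### 2.2 Cosine Distance

The cosine distance is
$$D_C(x,x')=1-\frac{|\langle x,x'\rangle|}{\|x\|\|x'\|}.$$
Representations are nonnegative unit vectors, so $\|z-z'\|^2=2D_C(z,z')$. For a positive definite $\Sigma$, the *whitened cosine distance* is $D_\Sigma(x,x')=D_C(\Sigma^{-1/2}x,\Sigma^{-1/2}x')$.

### 2.3 Elliptical Data and Tight Frames

We call $X$ *elliptical* if $\Sigma=\mathbb EXX^\top$ is finite and invertible, and $\xi=\Sigma^{-1/2}X$ is almost surely nonzero with uniformly distributed direction. This includes centered Gaussian laws and centered Student laws of finite variance, with any invertible covariance.

In the population version of the algorithm, $c_l^2=w_l^\top\Sigma w_l$. The representation is then $z(x)=z_A(\Sigma^{-1/2}x)$, where $A$ has the unit rows $a_l=\Sigma^{1/2}w_l/c_l$. Put
$$
S=\operatorname{avg}_l a_la_l^\top,\qquad E=S-I/d,\qquad \Phi=\|E\|_F^2,\qquad \rho=\|S\|,\qquad \bar A=\sqrt{d/L}\,A .
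$$
Thus $\operatorname{tr}S=1$, and $\Phi=\operatorname{tr}S^2-1/d$ is the normalized excess frame potential. The matrix $A$ is *tight* if $\Phi=0$, that is, if $\bar A$ is an isometry. Tight matrices with unit rows exist for all $L\ge d$ (Benedetto and Fickus, 2003).

Since $z$ is scale invariant, the population loss is
$$
\mathcal L(W)=\frac{\mathbb E\|z(X)\|_1}{\sqrt L}=J(A):=\operatorname{avg}_l\mathbb E\frac{|\langle a_l,g\rangle|}{\sqrt{g^\top Sg}} .
$$
By dominated convergence, $J$ is continuous on the compact manifold $\mathcal M$ of matrices with unit rows.

Let $K(W)$ be the least constant such that
$$D_C(z(x),z(x'))\le K(W)\,D_\Sigma(x,x')$$
wherever both sides are defined. Define $K_N(W)$ in the same way for the empirical representation $z_B$.

## 3 Theoretical Analysis of Sparse Filtering

The claim developed in this section is the following.

> *On elliptical data, optimizing sparsity is equivalent to optimizing the preservation of whitened cosine neighborhoods.*

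Section 3.1 treats arbitrary weights, and Section 3.2 proves the claim. Section 3.3 analyzes training, Section 3.4 gives converse bounds, and Section 3.5 treats finite samples.

### 3.1 Preservation under Arbitrary Weights

The following elementary statement identifies the quantity that training must control. Its inequality comes from the identity used by Dunkl and Williams (1964).

**Proposition 1.** *Let $M\in\mathbb R^{L\times d}$ have nonzero rows, with $d\ge2$. If $Mx,Mx'\ne0$, then*
$$
D_C(z_M(x),z_M(x'))\le\frac{\|M\|^2\|x\|\|x'\|}{\|Mx\|\|Mx'\|}\,D_C(x,x').
$$
*The best constant valid for all pairs is $\kappa(M)^2$ if $M$ has rank $d$, and is infinite if $2\le\operatorname{rank}M<d$. If the rank is one, $z_M$ is constant.*

The proof is in Appendix A.1. A nonconstant representation can thus have a finite constant only if $L\ge d$, and that constant is at least one. **For the rest of Section 3, $L\ge d\ge2$ and the data are elliptical.**

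### 3.2 Preservation of Cosine Neighborhoods at the Optimum

**Theorem 1.** *Let $\mathcal L_*=\sqrt d\;\mathbb E\,(|g_1|/\|g\|)$, and let $W$ have nonzero rows.*

*(a) The excess loss satisfies*
$$\frac{\Phi}{600}\le\mathcal L(W)-\mathcal L_*\le C\,\Phi .\tag{2}$$

*(b) The following are equivalent: $W$ minimizes $\mathcal L$; $A$ is tight; $K(W)=1$. For such weights,*
$$D_\Sigma(x,x')\le\delta\quad\Longrightarrow\quad\|z(x)-z(x')\|\le\sqrt{2\delta}.$$
*No nonconstant sparse filtering map satisfies this for all $\delta$ with a constant smaller than $2$.*

*(c) If $\mathcal L(W)-\mathcal L_*\le\varepsilon$ and $75d\sqrt\varepsilon\le1$, then $K(W)\le1+75d\sqrt\varepsilon$.*

The proof uses two lemmas, proved in Appendices A.2 and A.3. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $S$. For $t>0$, set
$$
\omega_k=(1+t\lambda_k)^{-1/2},\quad P=\prod_k\omega_k,\quad R=(I+tS)^{-1},\quad q_l=a_l^\top Ra_l,\quad H=\operatorname{avg}_l\sqrt{q_l}.
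$$
Concavity of the logarithm and $\sum_k\lambda_k=1$ give
$$
e^{-t/2}\le P\le(1+tb)^{-1/(2b)}\qquad\text{for every }b\ge\rho.\tag{3}
$$

**Lemma 1.** *For $A\in\mathcal M$,*
$$
J(A)=\frac1\pi\int_0^\infty t^{-1/2}PH\,dt\ \ge\ F(\lambda):=\frac1\pi\int_0^\infty t^{-1/2}P\sum_k\lambda_k\omega_k\,dt .
$$
*Equality holds if every row is an eigenvector of $S$. The function $F$ is continuous on the probability simplex and equals $\mathcal L_*$ at its center.*

**Lemma 2.** *On the probability simplex, $F(\lambda)\ge\mathcal L_*+\frac1{600}\sum_k(\lambda_k-1/d)^2$.*

**Proof of Theorem 1.** The lemmas give the lower bound in (2).

For the upper bound, put $\omega_*=(1+t/d)^{-1/2}$ and $P_*=\omega_*^d$. By concavity,
$$H^2\le\operatorname{avg}_lq_l=\sum_k\frac{\lambda_k}{1+t\lambda_k}\le\omega_*^2,\qquad P_*\le P.$$
The numbers $u_k=t\omega_*^2(\lambda_k-1/d)$ exceed $-1$ and sum to zero. Hence
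$$
\frac{P_*}P\ge\Big(\frac{P_*}P\Big)^2=\prod_k(1+u_k)e^{-u_k}\ge\prod_k(1-u_k^2)_+\ge1-t^2\omega_*^4\Phi .
$$
It follows that
$$
J-\mathcal L_*\le\frac1\pi\int_0^\infty t^{-1/2}\omega_*(P-P_*)\,dt\le\frac\Phi\pi\int_0^\infty t^{3/2}\omega_*^5P\,dt .
$$
If $d\le12$, the last integral is at most $C$ by (3) with $b=1$. If $\rho\le1/6$, it is at most $C$ by (3) with $b=1/6$. In the remaining case $\Phi\ge1/144$, and $J\le1$ suffices. This proves (a).

By (a), the minimizers correspond exactly to the tight matrices. Proposition 1 applied to $A$ gives the rest of (b).

For (c), let $s=d\sqrt\Phi\le25d\sqrt\varepsilon\le1/3$. Each $d\lambda_k$ lies in $[1-s,1+s]$, so $K\le(1+s)/(1-s)\le1+3s$. ∎

### 3.3 Convergence of Training

Draw the entries of $W(0)$ independently from $\mathcal N(0,1)$ and rescale each row to unit length, which leaves the representation unchanged. Train by the gradient flow $\dot W=-\nabla\mathcal L(W)$. The loss is invariant under positive row scalings, so the flow stays in $\mathcal M$.

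Let $r_\Sigma=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2\le d$ be the effective rank of the data.

**Theorem 2.** *There are absolute constants $r_0,c>0$ with the following property. If $r_\Sigma\ge r_0$, then for every $L\ge d$, with probability at least $1-e^{-cL}$, the flow exists for all time and converges to a global minimizer. In particular, its limit has $K=1$.*

For arrays of rows, write $\langle V,V'\rangle=\operatorname{avg}_l\langle V_l,V_l'\rangle$ and $|V|^2=\langle V,V\rangle$. Let $\operatorname{grad}$ denote the gradient on $\mathcal M$ in this metric. With $\Pi_l=I-a_la_l^\top$ and $G_l=\Pi_lSa_l$, we have $\operatorname{grad}\Phi=4G$. The next two lemmas are proved in Appendices A.4 and A.5.

**Lemma 3.** *There is an absolute $\rho_0>0$ such that $J$ is $C^3$ on $\mathcal U=\{A\in\mathcal M:\rho<\rho_0\}$. On this set,*
$$
\operatorname{grad}J=\gamma G+Y,\qquad \tfrac12\le\gamma\le1,\qquad |Y|\le C\rho|G|\le\tfrac14|G|,
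$$
*where $\gamma=\gamma(A)$ is a scalar.*

**Lemma 4.** *Let $A_*\in\mathcal U$ be a critical point of $J$.*

*(a) If $A_*$ is not tight, the Hessian of $J$ at $A_*$ has a negative eigenvalue.*

*(b) There are $\alpha,C_*>0$ such that $|J(A)-J(A_*)|\le C_*|\operatorname{grad}J(A)|^{1+\alpha}$ near $A_*$.*

**Proof of Theorem 2.** The map $W\mapsto A$ is a diffeomorphism of $\mathcal M$, so both conclusions of Lemma 4 transfer to $\mathcal L$. Let
$$\Omega=\{W\in\mathcal M:\mathcal L(W)-\mathcal L_*<\rho_0^2/1200\}.$$
Take $r_0\ge2/\rho_0^2$. On $\Omega$, inequality (2) gives $\rho^2\le\Phi+1/d<\rho_0^2$.

A trajectory starting in $\Omega$ stays in a compact sublevel set inside $\Omega$. It therefore exists for all time and accumulates at a critical point. Lemma 4(b) is a Łojasiewicz gradient inequality, and a gradient trajectory converges if it accumulates at a point where such an inequality holds (Łojasiewicz, 1984).

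Lee et al. (2019, Theorem 2) prove the following for a $C^1$ self-map of a manifold with everywhere invertible differential: the points whose orbits converge to a fixed point having an eigenvalue of modulus greater than one form a null set. Apply this to the time-one map on $\Omega$. By Lemma 4(a), almost every start in $\Omega$ has a tight limit.

It remains to show that $W(0)\in\Omega$ with the stated probability. Scale so that $\operatorname{tr}\Sigma=1$. The initial rows $a_l$ are independent copies of $\Sigma^{1/2}g/\|\Sigma^{1/2}g\|$. Chebyshev's inequality gives $\mathbb P(g^\top\Sigma g<1/2)\le8/r_\Sigma$. With $g'$ an independent copy of $g$,
$$
\mathbb E\langle a_1,a_2\rangle^2\le4\,\mathbb E(g^\top\Sigma g')^2+\frac{16}{r_\Sigma}=\frac{20}{r_\Sigma},\qquad\text{so}\qquad \mathbb E\|S\|_F^2\le\frac{21}{r_\Sigma}.
$$
Changing one row changes $\|S\|_F$ by at most $\sqrt2/L$. By the bounded differences inequality, $\|S\|_F\le\sqrt{21/r_\Sigma}+b$ with probability at least $1-e^{-b^2L}$. Choose $b$ small and $r_0$ large. Since $\Phi\le\|S\|_F^2$, the upper bound in (2) then places $W(0)$ in $\Omega$. ∎

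### 3.4 Two-Sided Preservation of the Cosine Distance

Some minimizers identify distant inputs, as $A=I$ shows. With enough features, training avoids them.

For unit vectors $x,x'$ at angle $\theta$ and a uniformly random unit vector $a$, the arc-cosine kernel formula (Cho and Saul, 2009) gives
$$
d\,\mathbb E|\langle a,x\rangle\langle a,x'\rangle|=h(\theta):=\cos\theta+\frac2\pi(\sin\theta-\theta\cos\theta).\tag{4}
$$
By rotation invariance, (4) also holds when $a$ is fixed and the pair is uniformly random.

**Theorem 3.** *Let $\Sigma=I$, $0<\eta<1/3$, $d\ge C$ and $L\ge C\eta^{-2}d\log^2(d/\eta)$. With probability at least $1-1/d$, the flow converges and its limit satisfies, for all nonzero $x,x'$,*
$$
\Big(1-\frac2\pi-\eta\Big)D_C(x,x')\le D_C(z(x),z(x'))\le D_C(x,x').
$$

The proof is in Appendix A.6. The constant $1-2/\pi$ is best possible: an upper constant of one forces a nonconstant map to be tight, and then (4) shows that orthogonal pairs have mean output distance $1-2/\pi$. This averaging obstruction is the one found by Xia, Xu and Xu (2024).

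For typical close pairs, a small loss gives almost exact preservation, with constants independent of $d$ and $L$.

**Proposition 2.** *Let $\varepsilon=\mathcal L(W)-\mathcal L_*$ and $0<\eta\le1$. Let $\xi,\xi'$ be a uniformly random pair of unit vectors at angle $\theta\in(0,\pi/2]$. Then*
$$
\mathbb P\left(\left|\frac{D_C(z_A(\xi),z_A(\xi'))}{D_C(\xi,\xi')}-1\right|>\eta\right)\le C\Big(\frac\varepsilon{\eta^2}+\frac\theta\eta\Big).
$$

The proof is in Appendix A.7.

### 3.5 Preservation with Finitely Many Samples

**Theorem 4.** *Suppose $\mathbb E\|\xi\|^4\le\beta d^2$, and draw $N\ge3$ independent samples. Let $0<p<1$, and suppose*
$$\zeta:=Cd\sqrt{\frac{\beta\log^3N}{pN}}\le1 .$$
*With probability at least $1-p$, all admissible $W$ satisfy*
$$|\mathcal L_N(W)-\mathcal L(W)|\le\zeta,\qquad K_N(W)\le(1+\zeta)K(W).$$
*On this event, if $\mathcal L_N(W)\le\inf\mathcal L_N+\varepsilon$ and $75d\sqrt{\varepsilon+2\zeta}\le1$, then*
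$$K_N(W)\le(1+\zeta)\big(1+75d\sqrt{\varepsilon+2\zeta}\big).$$

The proof is in Appendix A.8. The required sample size is polynomial in $d$ and independent of $L$.

The theorem also applies to optimizers with no convergence guarantee. If $\Sigma=I$, random initialization has $\mathbb E\Phi\le1/L$. By (2) and Markov's inequality, with probability at least $1-2p$, any procedure that does not increase $\mathcal L_N$ ends with excess population loss at most $C/(pL)+2\zeta$. This bound can be inserted in Theorem 1(c).

## 4 Validation on Exact Examples

### 4.1 Non-preservation without Assumptions

Take $W=I_2$ and the training set $X^{(1)}=(1,0)$, $X^{(2)}=(2,s)$ with $s>0$. The input cosine distance tends to zero with $s$. For every $s$, however, the representations are $(1,0)$ and $(2/3,\sqrt5/3)$.

With the natural choice $k=2$, expression (1) tends to $-2\sqrt5/3$, so it is not a valid bound here. The step that fails in its proof is the coordinatewise estimate of the bias vector. Proposition 1 is a replacement that holds for all weights and data.

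### 4.2 Non-preservation at the Optimum for Non-elliptical Data

**Proposition 3.** *Let the training set be the canonical basis of $\mathbb R^d$, and let $L\ge d\ge2$. Every minimizer of $\mathcal L_N$ has cosine Lipschitz constant $L-d+1$.*

**Proof.** Here $B$ has unit rows. Let $b_k$ be its columns and $n_k=\|b_k\|^2$, so that $\sum_kn_k=L$. All entries have modulus at most one, so $\|b_k\|_1/\|b_k\|\ge\max(1,\sqrt{n_k})$.

The function $\psi(m)=\sqrt{1+m}-1$ is increasing and strictly concave, and vanishes at zero. Therefore
$$
\sum_k\frac{\|b_k\|_1}{\|b_k\|}\ge d+\sum_k\psi\big((n_k-1)_+\big)\ge d+\psi(L-d).
$$
Equality is attained by using one basis vector as a row $L-d+1$ times and each of the others once.

Conversely, equality forces $(n_k)$ to be a permutation of $(L-d+1,1,\dots,1)$. It also forces each unit column to have a single nonzero entry. The columns are then orthogonal, and $\kappa(B)^2=L-d+1$. ∎

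Whitening alone is therefore not enough for Theorem 1.

## 5 Discussion

Zennaro and Chen attribute sparsity to the objective and structure preservation to the architecture. For elliptical data, Theorem 1 shows that the objective also governs structure preservation. The architecture permits arbitrarily large Lipschitz constants, and the objective selects exactly the weights with the best one.

The selected metric depends on the data. At a minimizer, the constant for $D_\Sigma$ is one, while Proposition 1 gives the constant $\kappa(\Sigma)$ for the unwhitened distance $D_C$. In this sense sparse filtering learns to whiten its input.

The analysis has limits. Theorems 2 and 3 concern continuous-time training on the population loss, and their dimension thresholds have not been computed. The sample bound in Theorem 4 is not claimed to be optimal.

## 6 Concluding Remarks

For elliptical data, we have characterized the minimizers of sparse filtering, derived their optimal cosine bound, and given conditions under which training reaches them. Proposition 3 leaves a natural question: which other distributions have well-conditioned minimizers for every number of features?

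## Appendix A. Proofs

### A.1 Proposition 1

For unit vectors $x,x'$, put $u=Mx/\|Mx\|$ and $u'=Mx'/\|Mx'\|$. Then
$$
1-\langle u,u'\rangle=\frac{\|M(x-x')\|^2-(\|Mx\|-\|Mx'\|)^2}{2\|Mx\|\|Mx'\|}\le\frac{\|M\|^2\,(1-\langle x,x'\rangle)}{\|Mx\|\|Mx'\|}.\tag{5}
$$
Choose signs so that $\langle x,x'\rangle\ge0$, and use $\langle|u|,|u'|\rangle\ge\langle u,u'\rangle$. This proves the inequality, and the upper bound $\kappa(M)^2$ in full rank.

For a dense set of $x$, no coordinate of $Mx$ vanishes. Near such a point the absolute value acts as a fixed change of signs. As $x'\to x$ along a unit tangent $v$, the ratio of cosine distances tends to $\|(I-uu^\top)Mv\|^2/\|Mx\|^2$. Letting $x$ and $v$ approach orthogonal bottom and top right singular vectors gives $\kappa(M)^2$.

If the rank is at least two, choose $x_0$ orthogonal to one row but not to all rows, and $x_1$ not orthogonal to that row. Then $z_M(x_0)\ne z_M(x_1)$. If $0\ne n\in\ker M$, the points $n+sx_0$ and $n+sx_1$ have these two images for all $s>0$, while their cosine distance tends to zero with $s$. The rank-one case is immediate. ∎

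### A.2 Lemma 1

For $Q>0$ we have $Q^{-1/2}=(2\pi)^{-1/2}\int_0^\infty t^{-1/2}e^{-tQ/2}\,dt$. Absorbing the exponential into the Gaussian density gives
$$
\mathbb E\big[|\langle a,g\rangle|\,e^{-tg^\top Sg/2}\big]=\sqrt{2/\pi}\;P\sqrt{a^\top Ra}.
$$
Tonelli's theorem now yields the formula for $J$.

In an eigenbasis of $S$, we have $\sum_ka_{lk}^2=1$ and $\operatorname{avg}_la_{lk}^2=\lambda_k$. By concavity,
$$\sqrt{q_l}=\Big(\sum_ka_{lk}^2\omega_k^2\Big)^{1/2}\ge\sum_ka_{lk}^2\omega_k,$$
with equality for eigenvectors. Averaging gives $J\ge F$.

The same Gaussian computation shows that
$$F(\lambda)=\mathbb E\frac{\sum_k\lambda_k|g_k|}{(\sum_k\lambda_kg_k^2)^{1/2}}.$$
The integrand is at most one, which gives continuity. At the center of the simplex the value is $\mathcal L_*$. ∎

### A.3 Lemma 2

Suppose first that all $\lambda_k>0$ and that $\lambda$ is not the center. Label the coordinates so that $\lambda_1$ is largest and $\lambda_2$ is smallest. We will show that
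$$\partial_1F-\partial_2F>(\lambda_1-\lambda_2)/300 .\tag{6}$$
Put $x=\omega_1$ and $y=\omega_2$, so that $x\le\omega_k\le y\le1$ for all $k$. Also put
$$T=\sum_k(1-\omega_k^2),\qquad U=t\sum_k\lambda_k\omega_k=\sum_k\frac{1-\omega_k^2}{\omega_k}.$$
Each $\omega_k$ has order $t^{-1/2}$ at infinity, locally uniformly in $\lambda$. This justifies the differentiations and integrations below.

**(Differentiation.)** Since $\partial_k\omega_k=-t\omega_k^3/2$,
$$\partial_kF=\frac1{2\pi}\int_0^\infty t^{-1/2}P\,(\omega_k+\omega_k^3-\omega_k^2U)\,dt.$$
Write $[f]=\int_0^\infty t^{1/2}Px^2y^2f\,dt$. Using $y^2-x^2=t(\lambda_1-\lambda_2)x^2y^2$, we obtain
$$
\partial_1F-\partial_2F=\frac{\lambda_1-\lambda_2}{2\pi}\left[U-\frac{1+x^2+xy+y^2}{x+y}\right].\tag{7}
$$

**(Integration by parts.)** The integrand in (7) is negative for small $t$, so we add terms whose integral is zero. We have
$$
\frac{d}{dt}\big(t^{3/2}Px^iy^j\big)=\tfrac12t^{1/2}Px^iy^j\big(3-T-i(1-x^2)-j(1-y^2)\big).
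$$
For $(i,j)=(2,1)$ and $(3,0)$ the boundary terms vanish. Hence
$$
\left[\frac{2x^2+y^2-T}{y}\right]=0,\qquad\left[\frac{x(3x^2-T)}{y^2}\right]=0 .
$$
Add the first expression to the bracket in (7), and subtract one quarter of the second. With $r=x/y\in(0,1]$ and $\varphi=(1-r/4)/y$, the bracket becomes $[\Theta]$, where
$$
\Theta=\sum_k(1-\omega_k^2)\Big(\frac1{\omega_k}-\varphi\Big)+\frac{2x^2+y^2}y-\frac{3x^3}{4y^2}-\frac{1+x^2+xy+y^2}{x+y}.
$$

**(Pointwise bound.)** Every term of the sum is nonnegative, because $\varphi\le1/y\le1/\omega_k$. Keeping only $k=1,2$ gives $\Theta\ge f_1(r)/y+yf_2(r)$, where
$$
f_1=\frac1{r(1+r)}-1+\frac r2=\frac{(1-r)(2-r^2)}{2r(1+r)}\ge0,
$$
$$
f_2=1-\frac{9r}4+3r^2-r^3-\frac1{1+r}.
$$
Since $y\le1$, it follows that $\Theta\ge y(f_1+f_2)$.

Let $u=1-r$. Convexity gives $1/(r(1+r))\ge\frac12+\frac34u$. Therefore
$$
f_1+f_2=\frac u{r(1+r)}+\frac14-\frac{5u}4+u^3\ \ge\ \frac14-\frac{3u}4+\frac{3u^2}4\ \ge\ \frac1{16}.
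$$
Next, $\lambda_1+\frac32\lambda_2\le\frac54$ and $\omega_k\ge e^{-t\lambda_k/2}$, so $Px^2y^3\ge e^{-7t/4}$. Thus
$$
\frac{[\Theta]}{2\pi}\ge\frac{\Gamma(3/2)}{32\pi\,(7/4)^{3/2}}>0.0038>\frac1{300},
$$
which proves (6).

**(Conclusion.)** For $0<b<1/d$, minimize $F(\lambda)-\|\lambda\|^2/600$ over the compact part of the simplex where all $\lambda_k\ge b$. Away from the center, moving a little mass from a largest to a smallest coordinate is feasible, and by (6) it strictly decreases this function. So the center is the minimizer. Let $b\to0$, and use continuity and $\|\lambda\|^2-1/d=\sum_k(\lambda_k-1/d)^2$. ∎

### A.4 Lemma 3

Take $\rho_0\le1/20$ and put $\tau=1+t$. By (3), $P\le(1+t/20)^{-10}$ on $\mathcal U$. Since $\|R\|\le1$ and $q_l\ge1/\tau$, the derivatives of $PH$ of order at most three are bounded by $C_{d,L}\tau^6P$. Hence $J$ is $C^3$, and we may differentiate under the integral.

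A tangent vector $V$ changes $S$ at the rate $\dot S=\operatorname{avg}_l(a_lV_l^\top+V_la_l^\top)$. Correspondingly,
$$\dot P=-\tfrac t2P\operatorname{tr}(R\dot S),\qquad \dot q_j=2\langle Ra_j,V_j\rangle-t\,a_j^\top R\dot SRa_j.$$
With $S_t=\operatorname{avg}_jq_j^{-1/2}a_ja_j^\top$, this gives
$$
(\operatorname{grad}J)_l=\frac1\pi\int_0^\infty t^{-1/2}P\,\Big\{(q_l^{-1/2}-tH)\,\Pi_lRa_l-t\,\Pi_lRS_tRa_l\Big\}\,dt.\tag{8}
$$

**(Functions of $S$.)** Let $s_l=a_l^\top Sa_l$, so that $G_l=(S-s_l)a_l$. If $f$ is $\Lambda$-Lipschitz on $[0,\rho]$, then
$$\|\Pi_lf(S)a_l\|\le\|(f(S)-f(s_l))a_l\|\le\Lambda\|G_l\|.$$
Apply this to $(1+t\lambda)^{-1}$, to $(1+t\lambda)^{-1}+t\lambda$, and to $\lambda(1+t\lambda)^{-3/2}-\lambda$. We get
$$
\|\Pi_lRa_l\|\le t\|G_l\|,\qquad\|\Pi_lRa_l+tG_l\|\le2t^2\rho\|G_l\|,
$$
$$
\|\Pi_lSR^{3/2}a_l-G_l\|\le3t\rho\|G_l\|.
$$
Moreover, $q_l^{-1/2}-1$ and $1-H$ both lie in $[0,t\rho]$.

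**(The remaining term.)** Write $S_t=SR^{-1/2}+\Xi$, where
$$\Xi=\operatorname{avg}_ja_je_j^\top,\qquad e_j=(q_j^{-1/2}-R^{-1/2})a_j.$$
The function $s^{-1/2}$ is $\tau^{3/2}$-Lipschitz on $[1/\tau,1]$, and $(R-q_j)a_j=\Pi_jRa_j$. Hence $\|e_j\|\le\tau^{5/2}\|G_j\|$.

Since $\|A\|^2=L\rho$, we have $\|\Xi\|_F\le\sqrt\rho\,|e|$. Consequently
$$
\big(\operatorname{avg}_l\|R\,\Xi Ra_l\|^2\big)^{1/2}\le\sqrt\rho\,\|\Xi\|_F\le\rho\,\tau^{5/2}|G| .
$$

**(Conclusion.)** These estimates show that the array in braces in (8) equals $(t^2-2t)G$ plus an error of norm at most $C\rho\tau^4|G|$. Integrating gives $|Y|\le C\rho|G|$, with
$$\gamma=\frac1\pi\int_0^\infty t^{-1/2}P\,(t^2-2t)\,dt .$$
By (3) and dominated convergence, as $\rho\to0$ this tends to
$$\frac1\pi\int_0^\infty t^{-1/2}e^{-t/2}(t^2-2t)\,dt=\sqrt{2/\pi},$$
uniformly in $d$, $L$ and $A$. A sufficiently small absolute $\rho_0$ completes the proof. ∎

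### A.5 Lemma 4

By Lemma 3, $\frac14|G|\le|\operatorname{grad}J|\le2|G|$ on $\mathcal U$. The critical points are therefore the matrices whose rows are all eigenvectors of $S$.

**(a)** We use the perturbation of Benedetto and Fickus (2003). Suppose $A_*$ is not tight, so that $\rho>1/d\ge1/L$. If the top eigenspace has dimension $j$, taking the trace on it shows that it contains $L\rho j>j$ rows. There is thus a nontrivial relation $\sum_lb_la_l=0$ supported on these rows.

Let $v$ be a unit eigenvector with eigenvalue $\mu<\rho$. Put
$$a_l(s)=\cos(sb_l)\,a_l+\sin(sb_l)\,v,\qquad V_l=b_lv.$$
The relation gives $S(s)=S+O(s^2)$, and hence $G(s)=-s(\rho-\mu)V+O(s^2)$. By Lemma 3, for small $s>0$,
$$\frac d{ds}J(A(s))\le-\frac s4(\rho-\mu)|V|^2+O(s^2).$$
So the Hessian is negative on $V$.

**(b)** The function $f=|G|^2$ is real analytic and vanishes at $A_*$. By the Łojasiewicz inequality for analytic functions, $|\operatorname{grad}f|\ge c_*f^{1-\sigma}$ near $A_*$, for some $c_*>0$ and $\sigma\in(0,1/2]$.

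While it remains in this neighborhood, the descent trajectory of $f$ from $A$ has length at most $f(A)^\sigma/(c_*\sigma)$. For $A$ close enough to $A_*$, it therefore never leaves the neighborhood, and it converges to a zero $A'$ of $G$. Along it, $|\operatorname{grad}J|\le2|G(A)|$. Hence
$$|J(A)-J(A')|\le\frac{2}{c_*\sigma}|G(A)|^{1+2\sigma}.$$

At a zero of $G$, Lemma 1 gives $J=F(\lambda)$. Each eigenvalue there has the form $i/(Lj)$, with integers $0\le i\le L$ and $1\le j\le d$. Thus $J$ takes finitely many values on the zeros of $G$. Since $A'\to A_*$ as $A\to A_*$, we have $J(A')=J(A_*)$ for $A$ near $A_*$. Take $\alpha=2\sigma$. ∎

### A.6 Theorem 3

The scheme of maintaining a spectral gap along the flow follows Kwok, Lau and Ramachandran (2019).

**(Initialization.)** Here $A=W$, and the initial rows are independent uniform unit vectors. With probability at least $1-1/d$, the following hold at time zero.

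1. $e_0:=\|E(0)\|\le C/\sqrt{dL}$.
2. $\operatorname{avg}_l(a_l^\top Qa_l)^2\le\|Q\|_F^2/(16d)$ for all symmetric traceless $Q$.
3. $\big|\langle|\bar Ax|,|\bar Ax'|\rangle-h(\angle(x,x'))\big|\le\eta/2$ for all unit $x,x'$.

For item 1, the vectors $\sqrt d\,a_l$ are isotropic and sub-Gaussian with an absolute constant. Their sample covariance is therefore within $C\sqrt{d/L}$ of $I$, except with probability $2e^{-d}$ (Vershynin, 2012, Theorem 5.39).

For item 2, we use the matrix Chernoff bound (Tropp, 2012). A sum of independent positive semidefinite $n\times n$ matrices of norm at most one, whose mean has norm $\mu$, has norm at least $s\ge\mu$ with probability at most $n(e\mu/s)^s$. Apply this to the quadratic forms $Q\mapsto(a_l^\top Qa_l)^2$ on symmetric traceless matrices. They satisfy
$$\mathbb E(a_l^\top Qa_l)^2=\frac{2\|Q\|_F^2}{d(d+2)}.\tag{9}$$
With $s=L/(16d)$ and $d$ large, the failure probability is at most $d^2e^{-L/(16d)}$.

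For item 3, the variables $d|\langle a_l,x\rangle\langle a_l,x'\rangle|$ are sub-exponential with an absolute constant, and their mean is given by (4). Apply Bernstein's inequality to all pairs in a $c\eta$-net of the sphere. The failure probability is at most $2(C/\eta)^{2d}e^{-c\eta^2L}$. Item 1 gives $\|\bar A\|\le2$, so the estimate extends to all pairs by Lipschitz continuity.

**(Displacement.)** Rescale time so that $\dot A=-\operatorname{grad}J$, and let $m(t)=\int_0^t\|E(s)\|\,ds$. Let $t_1$ be the first time at which $\|E\|=1/(2d)$ or $m=m_0$, where $m_0$ is a small absolute constant. Before $t_1$, the spectrum of $S$ lies in $[1/(2d),2/d]$, so Lemma 3 applies.

Write $A(t)-A(0)=\Delta'+\Delta''$, where $\Delta'=-\int\gamma G$ and $\Delta''=-\int Y$. As a matrix, $G=AE-\operatorname{diag}(a_l^\top Ea_l)A$. Thus $\|G_l\|\le\|E\|$ and $\|G\|\le2\|A\|\|E\|$. It follows that
$$
\max_l\|\Delta_l'\|\le m,\qquad|\Delta''|\le Cm/d,\qquad\|\bar A(t)-\bar A(0)\|\le Cm.\tag{10}
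$$

**(Decay.)** For symmetric $Q$, the change in $a_l^\top Qa_l$ is $\langle\Delta_l'+\Delta_l'',\,Q(a_l(t)+a_l(0))\rangle$. By (10), its root mean square over $l$ is at most $Cm\|Q\|_F/\sqrt d$. For small $m_0$, item 2 therefore gives $\operatorname{avg}_l(a_l^\top Ea_l)^2\le\Phi/(4d)$ before $t_1$. Hence
$$|G|^2=\operatorname{tr}(E^2S)-\operatorname{avg}_l(a_l^\top Ea_l)^2\ge\frac{\Phi}{4d}.$$
Lemma 3 gives $\dot\Phi=-4\langle G,\operatorname{grad}J\rangle\le-|G|^2$, so
$$\|E(t)\|_F\le\sqrt d\,e_0\,e^{-t/(8d)}.\tag{11}$$

**(Operator norm.)** Let $v$ be a unit eigenvector of $E$ whose eigenvalue $\mu$ has largest modulus. The term $-\gamma G$ contributes
$$-2\gamma\operatorname{avg}_l\langle a_l,v\rangle^2(\mu-a_l^\top Ea_l)$$
to $v^\top\dot Ev$. This is zero or has the sign opposite to $\mu$. Since $|G|\le\sqrt\rho\,\|E\|_F$, the right derivative of $\|E\|$ is therefore at most
$$2\sqrt\rho\,|Y|\le C\|E\|_F/d^2.$$
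Integrating with (11) gives $\|E(t)\|\le(1+C/\sqrt d)e_0\le2e_0$. Consequently
$$
m(t)\le e_0\int_0^\infty\min\big(2,\sqrt d\,e^{-s/(8d)}\big)\,ds\le C\sqrt{d/L}\,\log d .
$$

If the constant in the hypothesis on $L$ is large enough, neither stopping condition can occur, and $t_1=\infty$. By (11), the speed of the flow is integrable and its limit is tight. By (10) and item 3, the limiting representation satisfies
$$\langle z(p),z(p')\rangle\le2/\pi+\eta\qquad\text{for all orthonormal }p,p'.\tag{12}$$

**(All pairs.)** We reduce to orthogonal pairs, as in Alharbi et al. (2024). Let $x\ne x'$ be unit vectors with $\langle x,x'\rangle\ge0$. Let $u$ and $v$ be the unit vectors along $x-x'$ and $x+x'$. They are orthogonal, and so are $p,p'=(v\pm u)/\sqrt2$.

For real numbers, $(|s|-|s'|)^2=\min\{(s-s')^2,(s+s')^2\}$. Since $\bar A$ is an isometry and $\|x+x'\|\ge\|x-x'\|$,
$$
\|z(x)-z(x')\|^2\ge\|x-x'\|^2\sum_l\min\{(\bar Au)_l^2,(\bar Av)_l^2\}=\|x-x'\|^2\big(1-\langle z(p),z(p')\rangle\big).
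$$
With (12), this is the lower bound. The upper bound is Theorem 1(b). ∎

### A.7 Proposition 2

Let $u,v$ be a uniformly random orthonormal basis of the plane spanned by $\xi,\xi'$. By (9), $\mathbb E(u^\top Eu)^2\le2\Phi/d^2$. Also $\mathbb E(u^\top Ev)^2\le\Phi/(d(d-1))$. The compression of $dE$ to this plane thus has mean squared Frobenius norm at most $8\Phi$.

Put $s=\eta/5$. Except with probability $8\Phi/s^2$, the squared singular values of $\bar A$ on the plane lie in $[1-s,1+s]$. Applying (5) to this restriction and to its inverse gives
$$\left|\frac{1-\cos\angle(\bar A\xi,\bar A\xi')}{1-\cos\theta}-1\right|\le\frac\eta2 .$$

Taking absolute values lowers the numerator by at most $Z/(1-s)$, where
$$Z=\langle|\bar A\xi|,|\bar A\xi'|\rangle-\langle\bar A\xi,\bar A\xi'\rangle\ge0.$$
By (4),
$$\mathbb EZ=\frac2\pi\int_0^\theta t\sin t\,dt\le\theta(1-\cos\theta).$$
Markov's inequality gives $Z/(1-s)\le\frac\eta2(1-\cos\theta)$, except with probability $5\theta/(2\eta)$. Finally, $\Phi\le600\varepsilon$. ∎

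### A.8 Theorem 4

Let $\mathbb P_N$ be the empirical law of the whitened samples, and let $\Sigma_N$ be its second-moment matrix. Put
$$y_l(\xi)=\frac{|\langle a_l,\xi\rangle|}{\sqrt{\xi^\top S\xi}},\qquad J_N=\operatorname{avg}_l\int y_l\,d\mathbb P_N.$$
Then $\operatorname{avg}_ly_l^2=1$, so $J_N\le1$.

**(Feature normalization.)** We have $\mathbb E\|\Sigma_N-I\|_F^2\le\beta d^2/N$. With probability at least $1-p/2$,
$$s:=\|\Sigma_N-I\|\le d\sqrt{2\beta/(pN)}\le1/2.$$
In whitened coordinates, the empirical representation is $z_{DA}$, where $D=\operatorname{diag}\big((a_l^\top\Sigma_Na_l)^{-1/2}\big)$ and $\kappa(D)^2\le1+4s$. Proposition 1 gives $K_N\le(1+4s)K$. Corresponding coordinates of $z_{DA}$ and $z_A$ differ by a factor of at most $1+2s$, so $|\mathcal L_N-J_N|\le2s$.

**(Sampling.)** Each event $\{y_l>u\}$ has the form $\{\xi^\top Q\xi>0\}$. Such sets form a class of VC dimension at most $d^2$. We apply the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). With probability at least $1-p/2$, all sets $\mathcal Q$ in the class satisfy
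$$
|\mathbb P_N(\mathcal Q)-\mathbb P(\mathcal Q)|\le\nu\sqrt{\mathbb P_N(\mathcal Q)+\mathbb P(\mathcal Q)},\qquad\nu=C\sqrt{\frac{d^2\log N+\log(2/p)}N}.
$$
Since $\beta\ge1$, the assumption $\zeta\le1$ ensures $\nu\le1$ when the constant in $\zeta$ is large.

Under either law, the average over $l$ of the probability of $\{y_l>u\}$ is at most $\min(1,u^{-2})$. Integrate over $u$, using Cauchy–Schwarz for $u\le1/\nu$ and this tail bound for larger $u$:
$$
|J_N-J|\le\sqrt2\,\nu\int_0^{1/\nu}\min(1,u^{-1})\,du+\nu\le C\nu\log N.
$$
This proves the two uniform estimates.

Weights with tight $A$ are admissible, because $\Sigma_N$ is invertible. Hence $\inf\mathcal L_N\le\mathcal L_*+\zeta$. An $\varepsilon$-minimizer of $\mathcal L_N$ thus has excess population loss at most $\varepsilon+2\zeta$, and Theorem 1(c) applies. ∎
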